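\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\biboptions{authoryear}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NC}{\mathcal{N}_{\mathrm{C}}}
\newcommand{\NV}{\mathcal{N}_{\mathrm{V}}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\MD}{\mathsf{MDPP}}
\newcommand{\So}{\textsf{S-only}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A counting proof of the performance guarantees for minimum drift plus penalty dispatching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Operators of shared automated electric vehicles must trade dispatch costs against customer waiting times. Li, Pantelidis, Chow and Jabari bounded both quantities for the \emph{minimum drift plus penalty} (\textsf{MDPP}) policy with penalty constant $V$. Their setting has Bernoulli arrivals and a feasible benchmark algorithm that acts independently of the waiting times and offers service faster than customers arrive. They show that the mean cost exceeds that of the benchmark by at most $K/V$, and that the mean head-of-line waiting times are $O(1+V)$.

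We prove both bounds, in the same setting, by counting. The total wait of the customers served is at most the area under the queue length, and the mean queue length is controlled by the mean age of the oldest customer. These two facts replace the Lyapunov function, the drift lemma and the moments of the inter-arrival times. They also give a smaller constant: $K=\sum_c(1-\lambda_c)$, where the $\lambda_c$ are the arrival rates, in place of a constant larger than $\sum_c 1/\lambda_c$. Two examples show that the benchmark assumption, on which the original proof also rests, cannot be replaced by membership of the throughput region alone.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{S:intro}

When a customer requests a shared automated electric vehicle (SAEV), the operator can send a vehicle at once or wait for one that is closer or better charged. \citet{li2021} proposed the minimum drift plus penalty (\textsf{MDPP}) policy for this decision. In each time slot it solves an assignment problem that weighs the waiting times of head-of-line (HOL) customers against $V$ times the dispatch costs. Their main theorem bounds the resulting long-run cost and waiting times in terms of a randomized benchmark, called an \textsf{S-only} algorithm.

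Policies of this kind descend from the max-weight scheduling of \citet{tassiulas1992}, and those with HOL weights are usually analyzed in one of two ways. The first is to estimate the drift of a quadratic Lyapunov function. \citet{mckeown1999} do so for the oldest-cell-first rule in switches, and \citet{neely2013} does so within the drift plus penalty framework \citep{neely2006,neely2010}. The proof of \citet{li2021} follows this route and is the simplest earlier proof of their theorem that we know. It squares the recursion for the HOL waiting times, bounds the remainder using the second moment of the inter-arrival times, decouples those times from the decisions, and telescopes. The second way is to pass to a fluid limit, in which queue lengths become proportional to HOL waiting times, and to apply a Lyapunov function there \citep{andrews2004,ji2013}. This yields stability, but not the explicit bounds considered here.

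We give a proof with no drift calculation. The observation behind it is that the reward collected by \textsf{MDPP}, summed over time, is the total wait of the customers it has served. Under any policy that looks only at HOL customers, this total is at most about $\lambda_c$ times the accumulated HOL waiting time at each node $c$. The benchmark would collect at least $\lambda_c+\epsilon^*$ times the same quantity. Since \textsf{MDPP} does at least as well as the benchmark in every slot, the theorem follows by subtraction.

The ingredients are known. Counting waiting time by customer and by slot is the sample-path argument for Little's law \citep{little1961,stidham1974}. That arrivals behind the HOL customer remain unobserved is the deferred decisions principle used by \citet{gaitonde2020}. \citet[Theorem~1]{steiger2026} use it to estimate the mean queue length from the mean HOL age, essentially as in \eqref{eq:queue} below, although their analysis of the age itself relies on a drift lemma. The one-slot comparison with the benchmark is that of \citet{neely2010} and \citet{li2021}. Our contribution is to show that the first two ingredients together make the drift analysis unnecessary, and that they improve the constant. All steps are proved below.

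Sec.~\ref{sec:method} sets out the model. Sec.~\ref{sec:stability} states and proves the guarantees. Sec.~\ref{S:example} examines the constant and the hypotheses through two examples, which the proof does not use, and Sec.~\ref{S:Conc} concludes.

\section{Methodology}
\label{sec:method}

\subsection{Network construction}

We use the discrete-time model and the notation of \citet{li2021}. There are finite sets $\NC$ of customer nodes (a zone together with a charge level) and $\NV$ of vehicles. Sending an idle vehicle $v$ to node $c$ at time $t$ costs $C_{vc}(t)\ge0$, which accounts for travel and charging. We call the set of idle vehicles, together with these costs, the \emph{supply state}.

A \emph{feasible assignment} $\mathbf{y}(t)=\{y_{vc}(t)\}$ is the indicator of a matching between idle vehicles and customer nodes. Its service vector $\mathbf{x}(t)$ and its cost are given by
\[
x_c(t)=\sum_{v\in\NV}y_{vc}(t)\in\{0,1\},\qquad C(t)=\sum_{c\in\NC}\sum_{v\in\NV}C_{vc}(t)y_{vc}(t).
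\]
If $x_c(t)=1$, the oldest customer at $c$, if there is one, is served and leaves the queue.

\subsection{Queuing dynamics}

The arrivals $A_c(s)\in\{0,1\}$, for $c\in\NC$ and $s\in\mathbb{Z}$, are independent, and
\[
\EE A_c(s)\le\lambda_c,\qquad 0<\lambda_c<1.
\]
The model of \citet{li2021} is the case of equality, but rates that vary below $\lambda_c$ need no extra work. A customer who arrives in slot $s$ is in the queue from time $s+1$ and has age $t-s$ at time $t$. Let $Q_c(t)$ be the number of customers waiting at $c$, and let $H_c(t)$ be the age of the oldest, with $H_c(t)=0$ at an empty node. Then
\[
Q_c(t)\le H_c(t)\le H_c(0)+t.
\]
Negative slots serve only to describe the initial queue. Behind an initial HOL customer there is one customer for each $s$ with $-H_c(0)<s<0$ and $A_c(s)=1$. With constant rates, every HOL customer is therefore followed by a geometric inter-arrival time, and $\HH(t)=\{H_c(t)\}$ is the process defined by Eq.~(1) of \citet{li2021}.

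All remaining randomness, such as $\HH(0)$, traffic, trip destinations and tie-breaking, is collected in a variable $\omega$ that is independent of the arrivals. A policy is \emph{HOL-based} if the supply state and the assignment at time $t$ are functions of $\omega$ and $\HH(0),\dots,\HH(t)$. This makes precise the premise of \citet{li2021} that decisions do not depend on the inter-arrival time behind a HOL customer.

\subsection{Minimum drift plus penalty framework}

Fix $V\ge0$. \textsf{MDPP} is the HOL-based policy that chooses, at each time $t$, a feasible assignment minimizing
\begin{equation}
\label{eq:mdpp}
VC(t)-\sum_{c\in\NC}H_c(t)x_c(t).
\end{equation}
We write $\mathbf{x}^{\MD}(t)$ and $C^{\MD}(t)$ for its service vector and its cost.

\section{Performance guarantees}
\label{sec:stability}

We first recall the terms in which the guarantees are stated.

\begin{definition}[Stability and throughput region]
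The network is \emph{strongly stable} if
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{c\in\NC}\EE H_c(t)<\infty.
\]
The \emph{maximal throughput region} $\bLam$ is the closed convex hull of the constant rate vectors for which some scheduling algorithm achieves this.
\end{definition}

\begin{definition}[Benchmark]
\label{d:bench}
An \emph{\textsf{S-only} benchmark with margin $\epsilon^*\ge0$} is a sequence of random assignments, each feasible for the supply state that \textsf{MDPP} faces at that time, whose service vectors and costs satisfy
\begin{equation}
\label{eq:bench}
\EE\big(x_c^{\So}(t)\,\big|\,\HH(t)\big)\ge\lambda_c+\epsilon^*\quad\text{for all $c$ and $t$},
\qquad
\overline{C}^{\So}\equiv\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\EE C^{\So}(t)<\infty.
\end{equation}
\end{definition}

The \textsf{S-only} algorithm that defines $\overline{C}^{\So}$ and $\epsilon^*$ in the theorem of \citet{li2021} is such a benchmark. Their Eq.~(23) bounds its mean service vector, their Eq.~(25) defines its cost, and their proof takes it to be feasible and independent of $\HH(t)$. They word their hypothesis as $\blam\in\bLam$, but use it only to obtain this algorithm, with $\epsilon^*>0$. We state the benchmark as the hypothesis because the waiting time bound is false under $\blam\in\bLam$ alone (Sec.~\ref{S:example}). Remark~\ref{r:exist} derives a benchmark from the throughput region in the standard setting.

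As in the original, $C^{\mathsf{min}}$ is the least time-averaged dispatch cost of any policy. We need only that $C^{\mathsf{min}}\le\liminf_{T}T^{-1}\sum_{t<T}\EE C^{\MD}(t)$.

\begin{theorem}[{\citealp[Theorem~1]{li2021}}, with a smaller constant]
\label{thm:main}
Assume that $\sum_c\lambda_c\EE H_c(0)^2<\infty$ and that there is an \textsf{S-only} benchmark with margin $\epsilon^*\ge0$. Let $K=\sum_{c\in\NC}(1-\lambda_c)$. Then, under \textsf{MDPP},
\begin{align*}
\text{(i)}\quad&\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\EE C^{\MD}(t)\le\overline{C}^{\So}+\frac KV&&\text{if }V>0,\\
\text{(ii)}\quad&\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{c\in\NC}\EE H_c(t)\le\frac{K+(\overline{C}^{\So}-C^{\mathsf{min}})V}{\epsilon^*}&&\text{if }\epsilon^*>0.
\end{align*}
\end{theorem}

Part (ii) gives strong stability, and it bounds the mean queue lengths as well, since $Q_c\le H_c$. Because $K$ does not depend on the benchmark, part (i) also holds with the infimum of the costs of all benchmarks. The original proof gives the constant $\frac12\sum_c(\lambda_c^2+\lambda_c+2/\lambda_c+1)$, which grows without bound as the demand at any one node tends to zero. Here $0<K<|\NC|<\sum_c1/\lambda_c$, so the bounds above imply the original ones.

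The proof needs one lemma, which limits the reward that a policy can collect at a node.

\begin{lemma}
\label{lem:count}
For every HOL-based policy, every node $c$ and every $T\ge1$,
\[
\sum_{t=0}^{T-1}\EE\big(H_c(t)x_c(t)\big)\le\EE H_c(0)^2+\sum_{t=0}^{T-1}\big(1-\lambda_c+\lambda_c\EE H_c(t)\big).
\]
\end{lemma}

\begin{proof}
We omit the subscript $c$. The sum $\sum_{t<T}H(t)x(t)$ adds up the ages at service of the customers served before time $T$. A customer gains one unit of age for each time $t\ge1$ at which they are in the queue. There are at most $H(0)$ initial customers, each starting with age at most $H(0)$. Hence
\begin{equation}
\label{eq:little}
\sum_{t=0}^{T-1}H(t)x(t)\le H(0)^2+\sum_{t=0}^{T-1}Q(t).
\end{equation}

The queue consists of the HOL customer and everyone who arrived later, so
\[
Q(t)=\mathbf{1}\{H(t)>0\}+\sum_{k\ge1}A(t-k)\,\mathbf{1}\{H(t)>k\}.
\]
If $H(t)>k$, a customer who arrived before slot $t-k$ is still waiting at time $t$. Flipping the bit $A(t-k)$ then only adds or removes someone behind that customer. By induction on time, it changes no HOL age and no assignment up to time $t$. The event $\{H(t)>k\}$ is thus invariant under the flip, so it is determined by $\omega$ and the other arrivals, and is independent of $A(t-k)$. Therefore
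\begin{equation}
\label{eq:queue}
\EE Q(t)\le\PP\big(H(t)>0\big)+\lambda\sum_{k\ge1}\PP\big(H(t)>k\big)=(1-\lambda)\PP\big(H(t)>0\big)+\lambda\EE H(t),
\end{equation}
with equality if the rate is constantly $\lambda$. Take expectations in \eqref{eq:little} and apply \eqref{eq:queue}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The benchmark's assignment is a candidate in the minimization of \eqref{eq:mdpp}, so
\[
VC^{\MD}(t)+\sum_cH_c(t)x_c^{\So}(t)\le VC^{\So}(t)+\sum_cH_c(t)x_c^{\MD}(t).
\]
Take expectations and sum over $t<T$, using \eqref{eq:bench} on the left and Lemma~\ref{lem:count} on the right. The terms $\lambda_c\EE H_c(t)$ are finite and appear on both sides. Cancelling them leaves
\[
V\sum_{t=0}^{T-1}\EE C^{\MD}(t)+\epsilon^*\sum_{t=0}^{T-1}\sum_c\EE H_c(t)\le V\sum_{t=0}^{T-1}\EE C^{\So}(t)+KT+\sum_c\EE H_c(0)^2.
\]
For (i), drop the second term on the left, divide by $VT$ and let $T\to\infty$. For (ii), move the first term to the right, divide by $\epsilon^*T$ and let $T\to\infty$, using the lower bound $C^{\mathsf{min}}$.
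\end{proof}

\begin{remark}[Existence of a benchmark]
\label{r:exist}
\citet{li2021} take the \textsf{S-only} algorithm from \citet{neely2006,neely2010}. For completeness we give the standard argument for its existence. Suppose that the supply states are i.i.d., have integrable costs, and are independent of all other random inputs. We show that every $\blam$ in the interior of $\bLam$ has a benchmark with positive margin.

Consider the rules that choose a random feasible assignment from the current supply state alone. Their mean service vectors form a convex set $\Gamma$. Under any algorithm, the conditional law of $\mathbf{y}(t)$ given the supply state is such a rule. With constant rates $\blam'$ we therefore have
\[
\Gamma\ni\frac1T\sum_{t=0}^{T-1}\EE\mathbf{x}(t)\ge\blam'-\frac{\EE\mathbf{Q}(T)}{T},
\]
since every arrival is either served or still waiting. Under strong stability the last term tends to zero along a subsequence. So for every $\delta>0$, some element of $\Gamma$ dominates $\blam'-\delta\mathbf{1}$. This property is preserved by convex combinations and limits, and hence holds for all $\blam'\in\bLam$. Now choose $\epsilon^*>0$ with $\blam'=\blam+2\epsilon^*\mathbf{1}\in\bLam$, and take $\delta=\epsilon^*$. The resulting rule, run with fresh randomness in each slot, is independent of $\HH(t)$ and satisfies \eqref{eq:bench}.
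\end{remark}

\section{Illustrative examples}
\label{S:example}

Both examples have constant arrival rates and start with empty queues.

The first concerns the constant $K$ and the margin $\epsilon^*$. Take one node with arrival rate $\lambda$. In each slot, independently, a vehicle is available at zero cost with probability $\mu$, where $\lambda\le\mu<1$. Dispatching every available vehicle is a benchmark with margin $\mu-\lambda$, and \textsf{MDPP} serves a customer whenever it can. The queue length is a birth--death chain. It leaves $0$ with probability $\lambda$, and elsewhere it rises with probability $\lambda(1-\mu)$ and falls with probability $\mu(1-\lambda)$. For $\lambda<\mu$ its stationary mean is $\lambda(1-\lambda)/(\mu-\lambda)$. Combining this with \eqref{eq:queue} and Theorem~\ref{thm:main}(ii) gives
\[
\frac{1-\lambda}{\mu-\lambda}-\frac{1-\lambda}{\lambda}\le\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\EE H(t)\le\frac{1-\lambda}{\mu-\lambda}.
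\]
Letting $\mu\downarrow\lambda$ shows that, for one node, no smaller function of $\lambda$ can replace $K=1-\lambda$ in (ii). When $\lambda=\mu$, the rate still belongs to the closed set $\bLam$, but the chain is null recurrent and $\EE H(t)\ge\EE Q(t)\to\infty$. Part (ii) therefore needs a positive margin.

The second example shows that even an interior rate vector may not suffice when the supply state depends on past dispatches. The mechanism is the known failure of max-weight scheduling under reconfiguration delays \citep{celik2016}. Take one vehicle and two nodes in different zones, with $\blam=(1/3,1/3)$. Each customer trip takes one slot and ends in the zone where it began. A dispatch within a zone is free and immediate. A dispatch to the other zone takes $27$ slots and costs $27$.

To see that $\blam$ is interior to $\bLam$, reserve alternate windows of $135$ slots for the two nodes. In each window, serve as many as possible, up to $108$, of the customers who were waiting at its node when it opened. At the openings of its windows, the queue at $c$ evolves as $q\mapsto\max\{q-108,0\}+\mathrm{Bin}(270,\lambda_c)$. For $0<\lambda_c<2/5$ this is a reflected random walk with bounded steps of negative mean, so $\EE Q_c(t)$ is bounded. The policy is HOL-based, and the equality case of \eqref{eq:queue} then bounds $\EE H_c(t)$. Thus $(0,2/5)^2\subseteq\bLam$.

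Now run \textsf{MDPP} with $0<V<1/27$. Ages are integers and every penalty is less than one, so the vehicle always serves a customer who is oldest in the whole network. Suppose a slot with an arrival only at node~1 is followed by a slot with an arrival only at node~2. Those two customers are served consecutively, which forces a change of zone. Such pairs of slots have frequency $(2/9)^2=4/81$. By the law of large numbers, assigning all customers from the first $n$ slots takes at least $(27\cdot4/81-o(1))n=(4/3-o(1))n$ slots. Hence $\liminf_t\max_cH_c(t)/t\ge1/4$ almost surely, and by Fatou's lemma the network is not strongly stable.

\section{Conclusion and outlook}
\label{S:Conc}

Given Bernoulli arrivals and an \textsf{S-only} benchmark, the guarantees of \citet{li2021} follow from a count of waiting time \eqref{eq:little}, a count of waiting customers \eqref{eq:queue}, and the definition of \textsf{MDPP}. Apart from the initial condition, the argument involves only first moments, and its constant is smaller than the number of customer nodes. It does not use the matching structure, so it applies to any constraints under which each node serves at most one customer per slot.

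Lemma~\ref{lem:count} holds even when vehicle availability depends on earlier assignments. What can fail in that case is the existence of a benchmark, as the second example shows. It would be useful to know whether the same count gives cost and waiting time bounds for HOL-based policies that account for where and when a dispatched vehicle returns.

\end{document}
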